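# Stable mixed graphs with five types of edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ribbonless, summary and ancestral graphs describe the independence model of a directed acyclic graph after marginalisation and conditioning, and chain mixed graphs do the same for LWF chain graphs. We solve the corresponding problem for all graphs with lines, arrows, arcs and dotted lines under the separation criterion of Lauritzen and Sadeghi. These include AMP chain graphs and graphs with cycles. Four types of edges are not enough: some margin of an AMP chain graph with nine nodes is represented by no such graph. We add a fifth type, the dotted arrow, prove that the resulting class is stable, and give a polynomial-time generating algorithm. None of the five types can be spared. We also determine exactly which models are generated by graphs with four types of edges, by chain graphs, and by AMP chain graphs.

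## 1. Introduction

*Introduction and motivation.* In applications of graphical models, some variables are hidden and the sample may be selected on others. This calls for classes of graphs that are *stable*: after marginalising over some nodes and conditioning on others, the independence model is given by a graph of the same class on the remaining nodes.

Directed acyclic graphs (DAGs) are not stable. MC graphs [4], ancestral graphs [10] and summary graphs [13] were introduced to repair this. Sadeghi [11] added ribbonless graphs and gave a common theory. Its main results are that the generating algorithms can be applied in stages, that they give the correct independence model, and that every ribbonless graph is generated by a DAG. The theory was extended in [12] to chain graphs with the Lauritzen–Wermuth–Frydenberg (LWF) interpretation, by means of chain mixed graphs, which have no semi-directed cycles. Feedback is allowed in MC graphs and in σ-connection graphs [3], under other separation criteria.

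Less is known for the Andersson–Madigan–Perlman (AMP) interpretation [1]. AMP chain graphs are not stable [10, Section 9.4]. Peña [7, 8] obtained closure under marginalisation by adding deterministic error nodes, which stay in the graph when their variables are removed. He also extended AMP chain graphs to marginal AMP graphs [8] and to alternative acyclic directed mixed graphs [9]. Lauritzen and Sadeghi [5] placed these two classes and the chain mixed graphs in a single class with four types of edges. To our knowledge, the stability of that class has not been decided, and no stable class on the observed nodes alone is known to contain the AMP chain graphs.

We prove the following.

1. With one further type of edge, the class of [5] becomes stable, with no restriction on cycles (Theorem 3). If loops are kept, the algorithm gives exactly the same graph in stages as in one step (Theorem 1).
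2. The models generated by graphs with four types of edges, by chain graphs, and by AMP chain graphs have exact graphical descriptions (Corollary 1, Theorems 4 and 5).
3. All five types are necessary, so the class of [5] is not stable (Theorem 6). Exactly seven of the sixteen subsets of its four types give stable classes (Theorem 7).

Several ideas are borrowed. Separation by walks and the use of loops come from [4]. Generating edges from endpoint-identical walks, and removing arrowheads at ancestors of the conditioning set, follow [10, 11]. Rule (R3) below extends a step of [12] that copies arrowheads along lines, and rule (R2) is related to one of the defining conditions of marginal AMP graphs.

*Structure of the paper.* Sections 2–4 define the graphs, their independence models, and stability. Section 5 treats graphs with loops, Section 6 removes the loops, and Section 7 specialises to chain graphs. Section 8 shows which edges are indispensable, and Section 9 is a discussion. Longer proofs are in the Appendix.

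## 2. Basic definitions and concepts

*Marked graphs.* There are three *marks*: tail $t$, head $h$ and dot $d$. A *port* $i^x$ is a node $i$ together with a mark $x$. A *marked graph* on a finite set $V$ has two kinds of edges. A *line* $i-j$ joins two distinct nodes and has no marks. A *link* $[p,q]$ is an unordered pair of ports, possibly equal. Four types of links have names.

| Link | Name | Symbol |
|---|---|---|
| $[i^t,j^h]$ | arrow | $i\to j$ |
| $[i^h,j^h]$ | arc | $i\leftrightarrow j$ |
| $[i^d,j^d]$ | dotted line | $i\cdots j$ |
| $[i^d,j^h]$ | dotted arrow | $i\dashrightarrow j$ |

Links $[i^t,j^t]$ and $[i^t,j^d]$ are also allowed. A link with both ports at one node is a *loop*, and the names above apply to loops too. A node $i$ *carries* the mark $x$ if $i^x$ belongs to some link. A port $p$ is *reflecting* if the loop $[p,p]$ is present. A link is *anchored* if both its ports are reflecting.

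Two nodes may be joined by several different edges. A graph is *simple* if it has no loops and no multiple edges. Its *skeleton* is the undirected graph of adjacent pairs of distinct nodes.

*Walks.* A walk may repeat nodes and edges, and it traverses each link from one port to the other. Two walks from $i$ to $j$ are *endpoint-identical* if neither contains a link, or if their first links start with the same mark and their last links end with the same mark.

A walk is *semi-directed* if it consists of lines and at least one arrow, with all arrows traversed from tail to head. A closed semi-directed walk is a *semi-directed cycle*. The *line components* are the connected components of the graph formed by all nodes and all lines.

*Subclasses.* Let $\mathcal G_4$ be the class of loopless graphs whose edges are lines, arrows, arcs and dotted lines. This is the class of [5]. Let $\mathcal G_5$ be the loopless class in which dotted arrows are allowed as well.

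Deleting the arrows of a graph in $\mathcal G_4$ leaves its *chain components*. The graph is a *chain graph* if each component has edges of only one type, and the components can be ordered so that every arrow points to a later component. It is an *LWF* chain graph if it has only arrows and lines, and an *AMP* chain graph if it has only arrows and dotted lines.

## 3. Independence model for marked graphs

*The separation criterion.* Two marks *collide* if both are heads, or if one is a head and the other a dot. The links of a walk divide it into *sections*, which are walks of lines and may be single nodes. An inner section lies between two links, and is a *collider* if their marks at the section collide. All other sections, including the first and the last, are *non-colliders*.

A walk is *connecting given $C$* if every collider section meets $C$ and every non-collider section avoids $C$. For disjoint $A,B,C$, write $A\perp B\mid C$ if no such walk joins a node of $A$ to a node of $B$. The set of these triples $\langle A,B\mid C\rangle$ is the independence model $\mathcal J(G)$.

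On $\mathcal G_4$ this is the criterion of [5]. By [5, Section 3.3], it gives the usual models of DAGs, summary graphs, LWF chain graphs and AMP chain graphs. Ribbonless graphs are read by a different criterion, but their models are those of summary graphs [11].

**Lemma 1.** *The following changes do not alter $\mathcal J(G)$.*

*(a) Adding $[i^d,i^d]$ at a node that is on no line, or adding $[i^h,i^h]$ at a node that is on no line and carries no dot.*

*(b) Replacing by dotted lines all lines in a union $X$ of line components that carries no head.*

## 4. Marginalisation, conditioning and stability

*Marginal and conditional models.* For a model $\mathcal J$ over $V$ and disjoint $M,C\subseteq V$, put $N=V\setminus(M\cup C)$ and

$$\alpha(\mathcal J;M,C)=\{\langle A,B\mid D\rangle:\ A,B,D\subseteq N,\ \langle A,B\mid D\cup C\rangle\in\mathcal J\}.$$

*Stability and hulls.* For a class $\mathcal T$ of graphs, let $\mathcal J(\mathcal T)$ be the set of its models. Let $\operatorname{hull}(\mathcal T)$ be the set of all $\alpha(\mathcal J(G);M,C)$ with $G\in\mathcal T$. The class is *stable* if $\operatorname{hull}(\mathcal T)=\mathcal J(\mathcal T)$.

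Two successive applications of $\alpha$ amount to one. Hence $\operatorname{hull}(\mathcal T)$ is the smallest family of models that contains $\mathcal J(\mathcal T)$ and is closed under $\alpha$.

## 5. Marked graphs

### 5.1. Generating marked graphs

*The algorithm.* A walk with endpoints outside $C$ is an *$(M,C)$-walk* if every collider section meets $C$ and every inner node of the walk that lies on a non-collider section is in $M$. Here "inner" refers to the position on the walk.

**Algorithm 1.** $\alpha_{\rm MG}(G;M,C)$ (generating a marked graph on $N$ from a marked graph $G$):

1. Join distinct $i,j\in N$ by a line if $G$ has an $(M,C)$-walk of lines between them.
2. For $i,j\in N$, possibly equal, include $[i^x,j^y]$ if $G$ has an $(M,C)$-walk from $i$ to $j$ whose first link starts with $x$ and whose last link ends with $y$.

Two ports can bound an inner section of an $(M,C)$-walk in two cases: their marks collide and they lie in one line component that meets $C$, or their marks do not collide and they are joined by a path of lines inside $M$. The algorithm thus reduces to a transitive closure on the $3|V|$ ports, and takes $O(|V|^3)$ time.

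*Global interpretation of the algorithm.* The next lemma contains both properties of Section 5.2.

**Lemma 2.** *Let $M_1,C_1\subseteq N$ be disjoint and let $i,j\in N\setminus C_1$. Every $(M_1,C_1)$-walk from $i$ to $j$ in $\alpha_{\rm MG}(G;M,C)$ is endpoint-identical to some $(M\cup M_1,C\cup C_1)$-walk in $G$, and conversely.*

*The image of $\mathcal G_4$.* Let $\mathcal H$ be the class of marked graphs with the following properties.

- **(H1)** Every tail of a link that is not an arrow is reflecting.
- **(H2)** The head of every dotted arrow is reflecting.

**Proposition 1.** *If $G\in\mathcal G_5$, then $\alpha_{\rm MG}(G;M,C)$ satisfies (H1). The graphs $\alpha_{\rm MG}(G;M,C)$ with $G\in\mathcal G_4$ are exactly the members of $\mathcal H$.*

### 5.2. Two properties of the generating function

*Well-definition.* The corresponding statement for chain mixed graphs under simultaneous marginalisation and conditioning [12] assumes maximality. No such assumption is needed here.

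**Theorem 1.** *For every marked graph $G$ and disjoint node sets $M,M_1,C,C_1$,*

$$\alpha_{\rm MG}(\alpha_{\rm MG}(G;M,C);M_1,C_1)=\alpha_{\rm MG}(G;M\cup M_1,C\cup C_1).$$

*Proof.* By Lemma 2, the two graphs have the same edges. ∎

*Stability.*

**Theorem 2.** *For every marked graph $G$ and disjoint node sets $A,B,M,C,C_1$,*

$$A\perp B\mid C_1\ \text{ in }\alpha_{\rm MG}(G;M,C)\iff A\perp B\mid C\cup C_1\ \text{ in }G.$$

*Proof.* Apply Lemma 2 with $M_1=N\setminus C_1$. Its two kinds of walks are then the walks connecting given $C_1$ and given $C\cup C_1$. ∎

Together with Proposition 1, these theorems give the following.

**Corollary 1.** *The class $\mathcal H$ is closed under $\alpha_{\rm MG}$, and $\operatorname{hull}(\mathcal G_4)=\mathcal J(\mathcal H)$.*

**Example.** Consider the AMP chain graph on nine nodes with edges

$$a_r\to i_r,\qquad k_r\cdots i_r\cdots m_r\to j\qquad(r=1,2).$$

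Marginalising over $\{m_1,m_2\}$ generates $i_r\dashrightarrow j$ and the loops $[i_r^d,i_r^d]$ and $[j^h,j^h]$. By Lemma 1(a), the marginal model is that of the tree

$$F_0:\qquad a_r\to i_r,\qquad k_r\cdots i_r\dashrightarrow j\qquad(r=1,2).$$

## 6. Graphs with five types of edges

### 6.1. Generating graphs with five types of edges

*Removing loops and unnamed links.* In general, loops cannot simply be deleted. For instance, $[i^t,i^t]$ opens the collider $a\to i\leftarrow b$ when $i$ is not conditioned on. The next algorithm first records the effects of loops on other edges.

**Algorithm 2.** $\beta(G)$ (generating a graph in $\mathcal G_5$ from a marked graph $G$ satisfying (H1)):

1. Apply the following rules until no new link arises. Here $K$ is a line component, and the links named in a rule need not be distinct.
   - **(R1)** If $K$ contains a reflecting tail, and $[p,q]$ and $[q',p']$ are links with $q,q'$ at $K$ and colliding, add $[p,p']$.
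   - **(R2)** If $K$ contains a reflecting head, and $[p,q]$ and $[q',p']$ are links with $q,q'$ dots at $K$, add $[p,p']$.
   - **(R3)** If $[i^z,i^w]$ is a loop and $[p,u^x]$ is a link, with $i,u\in K$ and $x$ colliding with $z$, add $[p,i^x]$.

   Call the result $G^*$. Let $S$ be the union of its line components that contain a reflecting tail. Let $T$ be the union of the other line components that contain a reflecting head.
2. Turn every dot at a node of $T$ into a head.
3. Delete all loops. Replace each link with both ends in $S$ by a line. On each link with exactly one end in $S$, make the mark at that end a tail if the other mark is a head, and a dot otherwise.

Only $O(|V|^2)$ links can be added, so the running time is polynomial. The set $S$ plays the part that the ancestors of the conditioning set play in [11].

**Proposition 2.** *If $G$ satisfies (H1), then $\beta(G)\in\mathcal G_5$ and $\mathcal J(\beta(G))=\mathcal J(G)$.*

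### 6.2. Stability of the generated graphs

**Theorem 3.** *The class $\mathcal G_5$ is stable. For every $G\in\mathcal G_5$ and disjoint node sets $M,C$, the graph $H=\beta(\alpha_{\rm MG}(G;M,C))$ is computed in polynomial time, belongs to $\mathcal G_5$, and satisfies*

$$\mathcal J(H)=\alpha(\mathcal J(G);M,C).$$

*Proof.* Combine Proposition 1, Theorem 2 and Proposition 2. ∎

## 7. Chain graphs and dotted summary graphs

*Models generated by chain graphs.* Let $\mathcal K$ be the class of marked graphs with the following properties.

- **(K1)** No endpoint of a line carries a dot.
- **(K2)** Every unanchored link is an arrow.
- **(K3)** The lines and the unanchored arrows form no semi-directed cycle.

**Theorem 4.** *The class $\mathcal K$ is closed under $\alpha_{\rm MG}$, and the hull of the chain graphs is $\mathcal J(\mathcal K)$. The hull of the LWF chain graphs consists of the models of the members without dots. The hull of the AMP chain graphs consists of the models of the members without lines.*

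The LWF hull was described in another form in [12].

*Models generated by AMP chain graphs.* A *dotted summary graph* is a graph in $\mathcal G_5$ with the following properties.

- **(D1)** There is no directed cycle of arrows.
- **(D2)** No endpoint of a line carries a head.
- **(D3)** No node carries both a dot and a head of an arc or dotted arrow.

Those without dots are exactly the summary graphs.

**Theorem 5.** *A model is obtained from an AMP chain graph by marginalisation and conditioning if and only if it is the model of a dotted summary graph. In particular, dotted summary graphs form a stable class.*

## 8. The relationship between the types of edges

*Five types are necessary.* The competing graphs in the next theorem may have cycles, loops, multiple edges and unnamed links.

**Theorem 6.** *For each of the five types of edges in $\mathcal G_5$, there is a model in $\operatorname{hull}(\mathcal G_4)$ such that every marked graph with this model has an edge of that type between distinct nodes. For the dotted arrow, one can take $\mathcal J(F_0)$.*

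**Corollary 2.** *No subclass of $\mathcal G_4$ that contains the AMP chain graphs is stable.*

*Stable sets of edge types.*

**Theorem 7.** *Let $X$ be a set of edge types of $\mathcal G_4$. The class of all loopless graphs with edges of types in $X$ is stable if and only if*

$$X=\{\text{line, arrow, arc}\},\qquad X\subseteq\{\text{line, arc}\},\qquad\text{or}\qquad X\subseteq\{\text{line, dotted line}\}.$$

The first case removes the acyclicity assumption from the stability theorem of [12]. It is the class of mixed graphs studied in [6].

*No analogue of ancestral graphs.* Every model generated by a DAG has a simple representative, namely an ancestral graph. This fails for AMP chain graphs.

**Proposition 3.** *No simple marked graph has the same model as the dotted summary graph with edges $a\to i\to j$ and $i\cdots j\cdots l$.*

## 9. Discussion on the use of the different classes

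*Why marked graphs?* They are the convenient form when variables are removed in several stages, because Theorem 1 is an identity of graphs. If $\beta$ is applied between stages, we have proved only that the final independence model is the same.

*Why five types?* The class $\mathcal G_5$ needs no loops and keeps the separation criterion of [5]. When the generating graph is an AMP chain graph, dotted summary graphs give exactly the possible models, with no error nodes.

*Scope.* As in [11], the results concern conditional independence only, and not the other constraints of latent variable models. Chain graphs of type III [2] lie outside the framework of [5] and are not treated.

## Appendix: Proofs

Fix a conditioning set $C$. Two ports are *joined*, written $u^x\approx v^y$, in either of the following cases:

- $x$ and $y$ collide, and $u,v$ lie in one line component that meets $C$;
- $x$ and $y$ do not collide, and $u,v$ are the ends of a possibly trivial path of lines that avoids $C$.

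A *route* from $a$ to $b$ is a sequence of links $[p_1,q_1],\dots,[p_n,q_n]$, $n\ge0$, such that every *junction* $(q_k,p_{k+1})$, $0\le k\le n$, is a joined pair. Here $q_0=a^t$ and $p_{n+1}=b^t$.

A collider section can make a detour to any node of its line component, and a tail collides with nothing. Hence a connecting walk from $a$ to $b$ exists if and only if a route exists. The reverse of a route is a route.

**Proof of Lemma 1.** (a) Suppose a route uses the new loop between ports $i^x$ and $i^y$. If $i\in C$, then $x=y=h$ for either loop. If $i\notin C$, then neither $x$ nor $y$ is a head. In both cases $i^x\approx i^y$, so the loop can be skipped.

(b) In both graphs, every section that meets $X$ lies in $X$ and is a non-collider. The other sections of a walk are unchanged. So the same walks are connecting. ∎

**Proof of Lemma 2.** Put $H=\alpha_{\rm MG}(G;M,C)$. Given an $(M_1,C_1)$-walk in $H$, replace each edge by an endpoint-identical $(M,C)$-walk in $G$. Each old section keeps its marks and gains only nodes of $M$. Every other section is a collider meeting $C$ or a non-collider inside $M$. This gives the required walk in $G$.

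Conversely, let $\omega$ be an $(M\cup M_1,C\cup C_1)$-walk from $i$ to $j$ in $G$. Call a section *kept* if it avoids $C$ and contains a node of $N$. The first and last sections are kept. A section that is not kept either meets $C$, and so is a collider, or lies inside $M$, and so is a non-collider.

Cut $\omega$ at every occurrence of a node of $N$ in a kept section. Each piece is an $(M,C)$-walk. Drop the pieces that are closed walks of lines, and replace each other piece by the edge of $H$ that it generates.

The sections of the resulting walk are the kept sections, with nodes of $M$ deleted and immediate repetitions merged. Their marks are unchanged. A kept collider section avoids $C$, so it meets $C_1$. Inner nodes on non-collider sections lie in $(M\cup M_1)\cap N=M_1$. Thus we have an $(M_1,C_1)$-walk that is endpoint-identical to $\omega$. ∎

**Lemma 3.** *Let an $(M,C)$-walk $\omega$ from $i$ to $j$ generate the link $[i^x,j^y]$. Then $i^x$ is reflecting in $\alpha_{\rm MG}(G;M,C)$ if either of the following holds:*

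*(a) some link of $\omega$ starts at a port that is reflecting in $G$;*

*(b) $\omega$ enters a collider section with a head, or enters an inner non-collider section with a tail or a dot.*

*Proof.* In case (a), follow $\omega$ to that port, traverse the loop, and retrace the walk to $i$. In case (b), follow $\omega$ to the end of that section and retrace the walk. The turning section then has two equal marks, so it is a collider exactly when it was one on $\omega$. Both constructions give $(M,C)$-walks that generate $[i^x,i^x]$. ∎

**Proof of Proposition 1.** Let $G\in\mathcal G_5$. Suppose that an $(M,C)$-walk with links $[p_1,q_1],\dots,[p_n,q_n]$ generates a link whose first port is not reflecting. By Lemma 3(b), for $k<n$ the port $q_k$ is not a tail, and if it is a head then $p_{k+1}$ is a tail. In $\mathcal G_5$, a link that starts with a tail ends with a head. Therefore, if $q_1$ is a head, so is $q_n$.

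If $p_1$ is a tail, then $q_1$ and $q_n$ are heads. This proves (H1). If $G\in\mathcal G_4$ and $p_1$ is a head, then either $q_1$ is a head, or $q_1$ is a tail and $n=1$. In neither case is $q_n$ a dot. This proves (H2).

Conversely, let $H\in\mathcal H$. Keep its lines and those arrows, arcs and dotted lines that are not loops. Replace every other link as in the table, using a new node $c\in C$ or $m\in M$ each time. In the first three rows, $i=j$ is allowed.

| Link of $H$ | Replacement | Further links generated |
|---|---|---|
| $[i^t,j^t]$ | $i\to c\leftarrow j$ | $[i^t,i^t]$, $[j^t,j^t]$ |
| $[i^t,j^d]$ | $i\to c\cdots j$ | $[i^t,i^t]$ |
| $[i^h,j^d]$ | $i\leftrightarrow c\cdots j$ | $[i^h,i^h]$ |
| $[i^h,i^h]$ | $i\leftrightarrow c$ | none |
| $[i^d,i^d]$ | $i\cdots m$ | none |
| $[i^t,i^h]$ | $i\to m-i$ | none |

The result $G$ is in $\mathcal G_4$. No node of $C$ is on a line, so no node of $H$ can be an inner node of an $(M,C)$-walk. New nodes are not adjacent to each other, so such a walk between nodes of $H$ has at most two edges. Each replacement therefore generates just the intended link and those in the last column. The latter belong to $H$ by (H1) and (H2). Hence $\alpha_{\rm MG}(G;M,C)=H$. ∎

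**Proof of Proposition 2.** *Part I: the rules preserve the model.* Adding a link destroys no route. We show that each use of a newly added link in a route can be replaced by older links.

For (R1), let $i^t$ be the reflecting tail. If $K$ meets $C$, then $q\approx q'$. Otherwise $q\approx i^t\approx q'$, and we insert $[i^t,i^t]$ between $[p,q]$ and $[q',p']$.

For (R2), let $i^h$ be the reflecting head. If $K$ avoids $C$, then $q\approx q'$. Otherwise $q\approx i^h\approx q'$, and we insert $[i^h,i^h]$.

For (R3), reverse the route if necessary so that $[p,i^x]$ is followed by a junction $i^x\approx v^y$. Use $[p,u^x]$ instead. If $x$ and $y$ collide, or if $K$ avoids $C$, then $u^x\approx v^y$. Otherwise $K$ meets $C$, and a path of lines avoiding $C$ joins $i$ to $v$. Then $u^x\approx i^z$, and $i^w\approx v^y$ whether or not $w$ and $y$ collide. We insert $[i^z,i^w]$.

Thus $\mathcal J(G^*)=\mathcal J(G)$.

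*Part II: the output is in $\mathcal G_5$.* We claim:

(∗) In $G^*$, a link with a tail outside $S$ is an arrow whose head is outside $S$. It was not added by (R1) or (R2).

First, if $j\to s$ with $s\in S$, then (R1), using this arrow twice, makes $j^t$ reflecting. So $j\in S$.

Next we show, by induction on the order of insertion, that every tail of a non-arrow, and every tail of a link added by (R1) or (R2), lies in $S$. For the links of $G$ this is (H1). Rule (R3) preserves the type of a link and never moves a tail. A link added by (R1) or (R2) takes a tail $j^t$ from an earlier link $[j^t,q]$, where $q$ is a dot or a head in $S$. The induction hypothesis or the first observation gives $j\in S$.

This proves (∗). After steps 2 and 3, every tail therefore belongs to an arrow, so $\beta(G)\in\mathcal G_5$.

*Part III: shortest routes.* Call two ports in one line component *slack* if they lie in $S$ and collide, or lie in $T$ and are both dots. A *weak route* in $G^*$ is defined like a route, except that each junction may be joined or slack.

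A slack junction contains no tail, so it lies between two links. By (R1) or (R2), these can be replaced by one link. Hence a shortest weak route from $a$ to $b$ has no slack junction, and is a route.

We show that it also contains no loop. Suppose that it traverses $[i^z,i^w]$ between the ports $u^x$ and $v^y$, all in a line component $K$. By minimality, $(u^x,v^y)$ is neither joined nor slack.

*Case 1: neither $x,z$ nor $w,y$ collide.* A path of lines avoiding $C$ joins $u$ to $v$. Hence $x$ and $y$ collide, and $K\not\subseteq S$. By symmetry assume $x=h$. Then $z=t$, and (∗) gives $w=h$. But then $w$ collides with $y$, a contradiction.

*Case 2: one of these pairs collides, say $x,z$.* Then $K$ meets $C$, so $x$ and $y$ do not collide. Since $x\ne t$, the port $u^x$ ends a link $[p,u^x]$ of the route. By (R3), $[p,i^x]$ is a link.

If $w$ and $y$ do not collide, then $i^x\approx v^y$, and this link shortens the route. If they do collide, then neither $x$ nor $y$ is a tail, so $x=y=d$ and $z=w=h$. Thus $K\subseteq S\cup T$. If $K\subseteq T$, then $(u^x,v^y)$ is slack. If $K\subseteq S$, then the junction $(u^x,i^z)$ is slack. Each possibility is a contradiction.

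*Part IV: changing the marks.* Define $G'$ like $\beta(G)$, but turn the links inside $S$ into dotted lines instead of lines. There are no heads at $S$, so $\mathcal J(G')=\mathcal J(\beta(G))$ by Lemma 1(b).

The graphs $G'$ and $G^*$ have the same lines. For a junction that is not slack, the change of marks does not affect whether its marks collide. By Part III, a route in $G^*$ can be chosen without loops or slack junctions, and it then becomes a route in $G'$.

Conversely, take a route in $G'$ and replace each link by a link of $G^*$ from which it arose. Every junction is then joined or slack. By Part III, $G^*$ has a route with the same endpoints. Hence $\mathcal J(G')=\mathcal J(G^*)$. ∎

**Proof of Theorem 4.** *Closure.* Let $G\in\mathcal K$, and let an $(M,C)$-walk $\omega$ generate a link $e$. If $\omega$ contains an anchored link, then Lemma 3(a), applied in both directions, shows that $e$ is anchored.

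Otherwise all links of $\omega$ are unanchored arrows. If two consecutive ones point in opposite directions, Lemma 3(b) shows in the same way that $e$ is anchored. So an unanchored $e$ is an arrow, generated by a semi-directed walk of lines and unanchored arrows. Since generated lines come from walks of lines, (K2) and (K3) are preserved.

A generated dot at $i$ comes from a dot in the line component of $i$. By (K1) this component is $\{i\}$, so $i$ is on no generated line. Thus (K1) is preserved. Algorithm 1 also creates no dots if $G$ has none, and no lines if $G$ has none.

*Chain graphs have models in $\mathcal J(\mathcal K)$.* In a chain graph, add $[i^h,i^h]$ at every endpoint of an arc and $[i^d,i^d]$ at every endpoint of a dotted line. By Lemma 1(a), the model is unchanged. The result is in $\mathcal K$, and has dots or lines only if the chain graph does. Closure and Theorem 2 now give one inclusion in each assertion.

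*Members of $\mathcal K$ come from chain graphs.* Let $H\in\mathcal K$. Keep its lines and unanchored arrows. Replace each anchored link $e$ by a new node $m_e\in M$, attached to each port $i^x$ of $e$ by

$$m_e\to i\ \ (x=h),\qquad m_e\to c\leftarrow i\ \ (x=t),\qquad m_e\to c\cdots i\ \ (x=d).$$

Each $c$ is a new node of $C$. Call the result $G$.

As in Proposition 1, no node of $H$ is an inner node of an $(M,C)$-walk. The replacement of $e=[p,q]$ thus generates $e$ and at most the further links $[p,p]$ and $[q,q]$. These are in $H$ because $e$ is anchored. So $\alpha_{\rm MG}(G;M,C)=H$.

By (K1), each chain component of $G$ has edges of one type. Put the nodes $m_e$ first, then the components containing nodes of $H$ in an order given by (K3), and then the remaining nodes $c$. All arrows point forward, so $G$ is a chain graph. It has no arcs, and it has dots or lines only if $H$ does. ∎

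**Proof of Theorem 5.** Take a dotted summary graph. By (D2) and Lemma 1(b), we may replace its lines by dotted lines, which preserves (D3). By (D3) and Lemma 1(a), we may then add loops that make all dots, and all heads of arcs and dotted arrows, reflecting. By (D1), the result is a member of $\mathcal K$ without lines. Theorem 4 places its model in the AMP hull.

Conversely, let $H\in\mathcal K$ have no lines. It satisfies (H1) by (K2), so it suffices to show that $\beta(H)$ is a dotted summary graph. Rule (R3) adds nothing to a graph without lines.

All lines of $\beta(H)$ lie in $S$, which carries no heads. This gives (D2), and shows that a directed cycle must avoid $S$. By (∗), an arrow of $\beta(H)$ with its tail outside $S$ is already an arrow of $H$. Its tail is not reflecting, so it is unanchored. Hence (K3) gives (D1).

In $H$, every head of a non-arrow is reflecting. Rules (R1) and (R2) preserve this property, because they take each head of a new link from a link whose other mark is not a tail. Consequently, every head at a node outside $S\cup T$ belongs to an arrow of $H^*$, and steps 2 and 3 leave this link an arrow. In $\beta(H)$, nodes of $S$ carry no heads and nodes of $T$ carry no dots. This gives (D3). ∎

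**Lemma 4.** *Let $F$ be a simple marked graph without lines whose skeleton is a tree. Then any two non-adjacent nodes of $F$ are separated by some set.*

*Moreover, if $\mathcal J(G)=\mathcal J(F)$, then $G$ has the same skeleton. For each path $u,v,w$ and every choice of its two edges in $G$, the node $v$ forms a collider section in $G$ if and only if it does in $F$.*

*Proof.* Let $\pi$ be the path between non-adjacent nodes $u$ and $w$ of $F$. Let $C$ consist of the inner non-colliders of $\pi$, together with each node off $\pi$ whose mark on the edge leading towards $\pi$ is not a head.

A walk from $u$ to $w$ that leaves $\pi$ turns back at a node farthest from $\pi$, and is blocked there. A walk that stays on $\pi$ follows the first two edges of $\pi$ after its last visit to $u$, and is blocked between them. So $u\perp w\mid C$.

Adjacent nodes cannot be separated, so the skeleton of $G$ is contained in that of $F$. It is connected, since nodes adjacent in $F$ are not separated in $G$. Hence the skeletons are equal.

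Finally, take $\pi=\langle u,v,w\rangle$. Every version of this path in $G$ must be blocked by $C$, and $v\in C$ exactly when $v$ is a non-collider in $F$. The last assertion follows. ∎

**Proof of Theorem 6.** Call a node of a tree $F$ *pinned* if it has three edges, with marks $h,d,d$ at that node. In any $G$ with $\mathcal J(G)=\mathcal J(F)$, all corresponding edges are links with the same marks at that node. Indeed, by Lemma 4 the first collides with the other two, so all are links and none has a tail there. The other two do not collide with each other, so both have dots. The first must then have a head.

*Dotted arrow.* In $F_0$ the nodes $i_1,i_2$ are pinned, so every edge of $G$ between $i_r$ and $j$ has a dot at $i_r$. Since $j$ is a collider between $i_1$ and $i_2$, one of these edges has a head at $j$.

*Dotted line.* Take $a\to u\cdots v\leftarrow b$ with $k\cdots u$ and $l\cdots v$. Both $u$ and $v$ are pinned, which forces $u\cdots v$.

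*Arc.* Take $u\leftrightarrow v$ with $k\cdots u\cdots k'$ and $l\cdots v\cdots l'$. Both $u$ and $v$ are pinned, which forces $u\leftrightarrow v$.

*Arrow.* Take $u\to v$ with $a\to u\leftarrow b$ and $l\cdots v\cdots l'$. Since $v$ is pinned, every edge of $G$ between $u$ and $v$ is a link with a head at $v$. Some edge from $a$ or $b$ has a head at $u$, and it does not collide with this link. So the link has a tail at $u$.

*Line.* Take $a\to u-v\leftarrow b$. Here

$$a\perp b\mid\varnothing,\qquad a\perp v\mid\{u,b\},\qquad u\perp b\mid\{a,v\},$$

while $a$ and $b$ are connected given $\{u,v\}$. Suppose a graph without lines has this model. A shortest walk connecting $a$ to $b$ given $\{u,v\}$ has all its inner nodes in $\{u,v\}$. It visits $u$, since $a$ is adjacent to neither $v$ nor $b$. Its part from the last visit to $u$ connects $u$ to $b$ given $\{a,v\}$, a contradiction. ∎

**Proof of Theorem 7.** Consider the output of Theorem 3. If the input has no dots, neither does the output, which settles the first case.

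If the input has only lines and arcs, or only lines and dotted lines, then all its marks are equal and none is a tail. Thus $S$ is empty, and step 2 of Algorithm 2 changes nothing. No new type of edge appears, which settles the other two cases.

The remaining nine sets fall into three groups.

*$X$ contains the dotted line, and the arrow or the arc.* With arrows, use the Example and Theorem 6. With arcs, take

$$a_r\leftrightarrow i_r,\qquad k_r\cdots i_r\cdots c_r\leftrightarrow j\qquad(r=1,2),$$

and condition on $\{c_1,c_2\}$. By Lemma 1(a), the model is that of $F_0$ with its two arrows replaced by arcs. The nodes $i_r$ are still pinned, so a dotted arrow is again forced.

*$X=\{\text{arrow}\}$ or $X=\{\text{line, arrow}\}$.* Marginalising over $m$ in $a\to u\leftarrow m\to v\leftarrow b$ gives the model of $a\to u\leftrightarrow v\leftarrow b$. By Lemma 4, any graph with this model joins $u$ and $v$ by a link without tails.

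*$X=\{\text{arrow, arc}\}$.* Replace each edge $ij$ of the complete bipartite graph $K_{2,3}$ by $i\to c\leftarrow j$, and condition on the new nodes. Algorithms 1 and 2 return $K_{2,3}$ drawn with lines. In its model, two nodes are connected given the other three exactly when they are adjacent.

Suppose that a loopless graph $G$ of arrows and arcs has this model. A collider path on three distinct nodes of $G$ would give a triangle in $K_{2,3}$. So no node has heads on edges from two different neighbours. It follows that a shortest walk connecting two nodes given the other three is a single edge. Hence $G$ has six adjacent pairs, each supplying a head, on five nodes. Some node then has heads from two different neighbours, a contradiction. ∎

**Proof of Proposition 3.** In the given graph, a walk from $a$ without colliders must follow $a\to i\to j$ and cannot continue. So $a\perp l\mid\varnothing$. A walk from $l$ that is connecting given $\{i,j\}$ must leave $j$ along the arrow, and is then blocked at $i$. So $a\perp l\mid\{i,j\}$.

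No other pair can be separated. The nodes $a$ and $j$ are always connected by $a\to i\to j$ or by $a\to i\cdots j$. The nodes $i$ and $l$ are always connected by $i\cdots j\cdots l$ or by $i\to j\cdots l$. The remaining pairs are adjacent.

Suppose a simple graph has this model. Then $a$ and $l$ are not adjacent. They have no common neighbour, since a path through it would be connecting given $\varnothing$ or given $\{i,j\}$. The skeleton is connected, so it is a path $a,u,v,l$ with $\{u,v\}=\{i,j\}$.

If the edge between $a$ and $u$ were a line, we would have $a\perp v\mid u$. So it is a link, and likewise the edge between $v$ and $l$ is a link. If the middle edge were a line, the path would have one inner section and would be connecting given $\varnothing$ or given $\{i,j\}$. Thus the graph has no lines. Lemma 4 now separates $a$ from $v$, a contradiction. ∎
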